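# Lower Bounds for Robustly Complete Reach-and-Stay Synthesis from Linear Systems with Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how much faster robustly complete reach-and-stay synthesis can be made. The task is to accept a set of initial states if it is winning under disturbances of size $\delta$, and to reject it if it is not winning for the nominal system. We fix the dimension $n$, consider deterministic algorithms and finite input sets, and ignore factors polynomial in the Lipschitz constant, the number of inputs and the description length (lookup tables excluded). With no complexity assumption, we prove that no algorithm has worst-case time $\delta^{-\alpha n}$ with $\alpha<1$. This holds for the explicitly given systems $x^+=Kx+u+d$ on a cube, for which the problem is EXPTIME-complete even when $n=1$. The exponent is tight for invariance. For reach-and-stay, these linear systems have the same optimal exponent as all Lipschitz systems given by circuits. With a table of obstacles, their optimal exponent is exactly that of Büchi games.

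## I. Introduction

Reach-and-stay synthesis asks for a feedback that brings the state of a constrained system into a target set and eventually keeps it there. Li and Liu [1] solved this problem for Lipschitz systems up to a robustness margin. Given $\delta>0$, their interval algorithm returns a union of boxes $Y$ with
$$\mathrm{Win}^\delta\subseteq Y\subseteq \mathrm{Win},\tag{1}$$
where $\mathrm{Win}^\delta$ and $\mathrm{Win}$ are the disturbed and nominal winning sets. For a fixed Lipschitz constant, its finest grid has on the order of $N=\delta^{-n}$ cells. Their worst-case time estimate is quadratic in $N$ up to a logarithm, although adaptive partitioning does much better in their experiments.

Two features of (1) leave room for a large improvement. First, the model is usually a short formula, which an algorithm could exploit without visiting cells. Second, soundness is required only for the nominal system, which has no opponent. Its winning set is obtained by an invariance computation followed by a reachability computation, as in [2], without the nested fixed point of [1]. It is therefore not evident that a method satisfying (1) must solve a two-player game at all.

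The lower bounds we know of settle neither point. Those for dynamic programming [3] and sampling-based reachability [4] count queries or samples, so they do not apply to algorithms that read the model. For explicit systems, robust reachability is decidable [5], and under a quantitative robustness assumption it is PSPACE-complete [6], [7]. These results give no unconditional exponent of $1/\delta$. EXPTIME-completeness is known for games on one counter [8], and unconditional polynomial lower bounds are known for pebble games [9]. In those problems, however, the opponent is present in negative instances as well as positive ones.

In this paper, we show that neither feature helps in the worst case. To avoid bounds caused by the size of $Y$, we ask for only one bit: whether a given set of initial states is winning. Our hard systems are
$$x_{t+1}=Kx_t+u_t+d_t,\qquad u_t\in\mathcal U,\tag{2}$$
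where the integer $K$ and the finite set $\mathcal U$ are part of the instance. For deterministic algorithms, and up to the polynomial factors specified in Section II-B, we prove three statements in every dimension.

1. The exponent of $N$ is at least one, even when the constraint set and the target are the same cube.
2. Every Lipschitz problem with finitely many inputs that is given by circuits reduces to a scalar system (2) with interval constraints, at an arbitrarily small loss in the exponent.
3. When obstacles are given by a table, the exponent two in [1] can be lowered if and only if Büchi games can be solved in truly subquadratic time in their size.

For realizability without prescribed initial states, we obtain the weaker exponent $n-2$ of $1/\delta$, for piecewise affine systems with $n\ge3$.

Our main contribution is the simulation in Section III. It stores a game position in almost all the digits of the state that lie above the noise level. The digits below that level record the opponent's strategy, which puts an opponent into the nominal system. Encoding computations in digits is classical [10]. Hardness for everything between a game notion and a trace notion has a precedent in process theory [11]. Section IV combines the simulation with alternation [12], diagonalization [13], permutation networks [14], and the routing of memory requests developed in [15], [16].

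***Notation***: $|\cdot|$ is the infinity norm of a vector and the size of a finite object; $\mathcal B_r=\{x:|x|\le r\}$; $\mathbf e$ is the first unit vector; logarithms are binary. Implicit constants may depend on the dimension and on a fixed rational $\eta>0$.

## II. Robustly Complete Synthesis as a Decision Problem

### A. The problem

Consider $x_{t+1}=f(x_t,u_t)+d_t$ with $u_t$ in a finite set $\mathcal U$ and $|d_t|\le\delta$. Each $f(\cdot,u)$ is $\rho$-Lipschitz, where $\rho\ge1$ is an integer. Given $\Omega\subseteq\mathcal X$, a solution satisfies the specification if it never leaves $\mathcal X$ and lies in $\Omega$ from some time on. Let $\mathrm{Win}^\delta$ be the set of states from which a strategy enforces this, and let $\mathrm{Win}=\mathrm{Win}^0$.

A *game* is a directed graph with an initial vertex. Each vertex belongs to the controller or to the opponent and is marked good or bad. The controller wins a play if it is infinite and visits bad vertices finitely often. These are co-Büchi games, or Büchi games from the opponent's side. On arbitrary graphs, each vertex is won by one player, and each player has a memoryless strategy that wins on all of that player's winning region [17]. In particular, allowing memory does not change $\mathrm{Win}^\delta$.

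**Problem 1.** Let $1/\delta$ be a power of two. Let $X_0$ and $\Omega\subseteq\mathcal X$ be nonempty unions of closed cells of the grid $\delta\mathbb Z^n$ in $[-1,1]^n$. Answer *yes* if $X_0\subseteq\mathrm{Win}^\delta$, and *no* if $X_0\not\subseteq\mathrm{Win}$. Otherwise either answer is allowed.

Any method satisfying (1), such as that of [1, Theorem 2], solves Problem 1 by testing whether $X_0\subseteq Y$.

### B. Classes of instances

Put $\varepsilon=\delta/(4\rho)$. The *grid data* of an instance specify, for each cell of $\varepsilon\mathbb Z^n$ in $[-1,1]^n$, whether it lies in $\mathcal X$, $\Omega$ and $X_0$. For each cell center $c$ and input $u$, they also give a grid point $\tilde f(c,u)$ within $\varepsilon$ of $f(c,u)$. We use four classes.

| Class | Description of an instance |
|---|---|
| $\mathsf{Lin}$ | System (2) with $\rho=K$ and a list $\mathcal U\subset\mathbb Q^n$; the sets $\mathcal X,\Omega,X_0$ are boxes |
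| $\mathsf{Lin}^+$ | The same, except that $\mathcal X$ is given by a table and $\Omega$ is its intersection with a box |
| $\mathsf{Lip}$ | Any system, with grid data given by Boolean circuits |
| $\mathsf{Lip}^+$ | Any system, with grid data given by tables |

Tables are read-only and allow random access. Let $N=\delta^{-n}$. Let $\Lambda$ be the sum of $\rho$, $|\mathcal U|$, $\log(1/\delta)$ and the description length, where a table counts as one entry.

Algorithms are deterministic random access machines (RAMs) with words of length $O(\log(\Lambda N))$ and a fixed list of polynomial-time word operations. The *exponent* $\alpha(\mathsf C)$ of a class is the infimum of the $\alpha\ge0$ for which Problem 1 on $\mathsf C$ can be solved in time $\Lambda^{O(1)}N^\alpha$.

Likewise, let $\beta$ be the infimum of the exponents for deciding the winner of a finite game $G$, in terms of its number $|G|$ of vertices and edges. Then $1\le\beta\le2$. To our knowledge, no bound $\beta<2$ is known; see [18]. Games without bad vertices are solved in linear time by the usual attractor computation.

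### C. An upper bound

The following is the standard abstraction argument.

**Lemma 1.** In time $\Lambda^{O(1)}N$ one can construct a game whose winner gives a correct answer to Problem 1. If $\Omega=\mathcal X$, the game has no bad vertices.

*Proof.* The opponent first selects an $\varepsilon$-cell of $X_0$. At a cell of $\mathcal X$ with center $c$, the controller selects $u$. The opponent then selects a cell meeting $\tilde f(c,u)+\mathcal B_{2\rho\varepsilon}$. Cells not contained in $\mathcal X$ are merged into a dead end, and the cells of $\mathcal X$ not contained in $\Omega$ are bad.

For every $x$ in the current cell, $f(x,u)$ lies in a successor cell. Hence a winning cell is contained in $\mathrm{Win}$. Conversely, the center of every successor is within $\varepsilon+2\rho\varepsilon+\varepsilon/2\le\delta$ of $f(c,u)$. The centers along a play thus form a disturbed solution, so a cell is winning if its center is in $\mathrm{Win}^\delta$. ∎

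## III. Linear Systems Can Simulate Games

### A. Programs and a recorded opponent

**Definition 1.** A *program* has variables $v\in\{0,1\}^s$, $s\ge1$, which are initially zero, and finitely many *lines*. One line is initial, and each line is marked good or bad. A line does one of the following:

- assigns a constant to a specified variable and continues at a specified line;
- branches between two lines according to a specified variable;
- lets the controller, or the opponent, choose between two lines;
- *requires* $v\in D$, where $D\subseteq\{0,1\}^s$ is the program's *table*, continuing if this holds and ending the play otherwise;
- *stops* the play.

The winning condition is the one for games. The *size* of the program is $s$ plus the number of lines.

We first arrange that a winning opponent can fix all its choices in advance.

**Lemma 2.** From a program $P$ of size $\ell$, one can compute in time $\ell^{O(1)}$ a program $P'$ with the same variables and table and the following properties. It has bad lines, or require lines, only if $P$ does, and the opponent makes no choice at step $0$. Moreover:

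(i) If the controller wins $P$, it wins $P'$.

(ii) Otherwise there is a bit sequence $(\xi_i)$ with period $2\ell2^s$ such that the controller loses every play of $P'$ in which each choice of the opponent at a step $i$ equals $\xi_i$.

*Proof.* Keep the step number modulo $2\ell$ in the line number, thereby dividing time into blocks. Replace each opponent line $q$ by the following routine. Its first line is idle and has the mark of $q$, and its other lines are good.

The routine waits for the next block. During that block the opponent supplies $\ell$ bits, one every two steps. The routine compares the first $s$ bits with $v$ and remembers bit number $s+q$. If all comparisons succeed, it takes the branch of $q$ named by the remembered bit. Otherwise it reads another block.

A play of $P'$ either follows a play of $P$ or remains forever in good lines of one routine. This proves (i).

For (ii), fix a memoryless winning strategy of the opponent. For each $v$, form the block consisting of $v$ followed by the strategy's choices at $(q,v)$ for all lines $q$, with arbitrary bits where it has no choice. Repeat these $2^s$ blocks periodically. Every call of a routine then ends with the choice prescribed by the strategy. ∎

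### B. The linear system

**Theorem 1.** Fix $n\ge1$ and $\eta>0$. From the lines of a program $P$ of size $\ell$ with $s$ variables, one can compute in time $\ell^{O(1)}$ an instance with dynamics (2), apart from its table, such that:

(i) $\Lambda\le\ell^{O(1)}$ and $N\le\ell^{O(1)}2^{(1+\eta)s}$.

(ii) If the controller wins $P$, then $X_0\subseteq\mathrm{Win}^\delta$. Otherwise some $x^*\in X_0$ lies outside $\mathrm{Win}$.

(iii) If $P$ has no require lines, the instance is in $\mathsf{Lin}$ and $\mathcal X=[-1,1]^n$. Otherwise it is in $\mathsf{Lin}^+$, and each table entry is computable from $D$ in time $\ell^{O(1)}$.

(iv) If $P$ has no bad lines, then $\Omega=\mathcal X$. In this case the computation also gives an integer $H\ge4$, in binary, and a segment $J$ with $J+\mathcal B_\delta\subseteq X_0$. If the controller loses $P$, then $x^*\in J$ and every nominal solution from $x^*$ leaves $\mathcal X$ within $H$ steps.

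Multiplication by $K$ shifts the base-$K$ digits of the state, so the state can serve as a queue. The difficulty is that noise is shifted into the queue as well, and inputs that cancel the noise could also be used to forge data. Instead, we let the controller *report* noise. A report starts an audit that destroys the queue. A true report leads to a robustly invariant set, and a false report drives the nominal system out of $\mathcal X$.

*Proof.* **Step 1: a queue machine.** Take $P'$ from Lemma 2, and let $\ell'$ be its size. Let $B=2^b$ be the least power of two with $B^\eta\ge3000\ell'^2$, and put $k=\lceil s/(nb)\rceil+1$. Store $v$ in a word $w_0\cdots w_{k-1}$ over the alphabet $\{0,\dots,B-1\}^n$.

A transition $(p,w,\chi)\to(p',w')$ applies in control state $p$ when the front letter is $w$ and the opponent supplies the bit $\chi$. It removes $w$, appends $w'$ and moves to $p'$. The controller chooses among the applicable transitions.

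One line of $P'$ is executed in $k$ transitions, which rotate the word once. Variables are read or assigned as they pass the front. An opponent line uses the first of the $k$ supplied bits, and all other supplied bits are ignored. A control state records the line, the position in the rotation and one branching bit, and it inherits the mark of the line. There are $m\le2\ell'^2$ control states. Stop lines have no transitions. A configuration is *forbidden* if it begins a require line with $v\notin D$.

**Step 2: the instance.** We work in $[-K/4,K/4]^n$ and rescale at the end. Number the control states $1,\dots,m$, the good ones being $1,\dots,m_0$. Add audit states $g_j^\pm$ for $1\le j\le k-1$, numbered $m+1,\dots,m'$. Put $M=34B$ and define the codes
$$c_p=pM\mathbf e\quad(1\le p\le m'),\qquad c_{g_0^+}=(m'+2)M\mathbf e,\qquad c_{g_0^-}=-M\mathbf e .$$
Let $K$ be the least power of two with $K\ge8(m'+3)M$. Put $\sigma=K^{1-k}$ and $\delta=K^{-k}/4$.

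A *digit* is a vector $z=17w+a$, where $w$ is a letter and $a\in\{-8,\dots,8\}^n$. This decomposition is unique, and $|z|\le M/2-9$. The digit *carries* the bit $0$ if $a=0$, and the bit $1$ otherwise. For any digits $z_j$,
$$\Big|\sum_{j\ge1}K^{-j}z_j\Big|<\frac1{16}.\tag{3}$$
A state *encodes* the configuration $(p,w_0\cdots w_{k-1})$ with *tail* $y$ if
$$x=c_p+\sum_{j=0}^{k-1}K^{-j}z_j+\sigma y,\qquad z_j=17w_j+a_j,\quad |y|\le\tfrac12 .\tag{4}$$
Such a state satisfies $|x-c_p|<M/2$. The points (4) with $y=0$ belong to $\sigma\mathbb Z^n$, and by (3) they are distinct for distinct $(p,z_0,\dots,z_{k-1})$.

Let $\mathcal X$ be the cube with the following obstacles removed: all states that encode a forbidden configuration with $|y|<1/4$. No encoding of an allowed configuration meets an obstacle. Let $X_0=c_{p_0}+\mathcal B_{\sigma/2}$, where $p_0$ is the initial control state. Let
$$\Omega=\{x\in\mathcal X:x_1\le(m_0+\tfrac12)M\},$$
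except that $\Omega=\mathcal X$ if there are no bad lines. An encoding in $\mathcal X$ lies in $\Omega$ exactly when its control state is good.

The input with *key* $\kappa$ and *offset* $h$ is $u=h-K\kappa$. It gives $x^+=K(x-\kappa)+h+d$. The set $\mathcal U$ consists of five families.

- **Move.** For each transition $(p,w,\chi)\to(p',w')$ and each digit $z=17w+a$ carrying $\chi$: key $c_p+z$, offset $c_{p'}+17\sigma w'$.
- **Report.** For each $p\le m$, each digit $z$, and each $\gamma\in K^{-2}\mathbb Z^n$ with $6/K\le|\gamma|\le1/2$: key $c_p+z$, offset $c_{g_{k-1}^\pm}-K\sigma\gamma$. The sign is $+$ if $\gamma_1\le0$, and $-$ otherwise.
- **Erase.** For $1\le j\le k-1$, each sign and each digit $z$: key $c_{g_j^\pm}+z$, offset $c_{g_{j-1}^\pm}$.
- **Finish.** For each sign: key $c_{g_0^\pm}$, offset $0$.
- **Hold.** All $u\in\mathbb Z^n$ with $|u|\le K$. These inputs have no key.

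All keys are integer vectors, and keys with different codes or digits are different. All offsets have norm at most $K/8$. Hence an input keeps the *nominal* successor of $x$ in the cube only if
$$|x-\kappa|\le\tfrac38\ \text{ for an input with key }\kappa,\qquad |x|\le\tfrac54\ \text{ for a hold input}.\tag{5}$$

From (4), a move with key $c_p+z_0$ gives
$$x^+=c_{p'}+\sum_{j=0}^{k-2}K^{-j}z_{j+1}+\sigma\,(17w'+Ky+d/\sigma).\tag{6}$$
Suppose instead that a report with this key is followed by the erase inputs for $z_1,\dots,z_{k-1}$. After $i$ steps, $1\le i\le k$, the state is
$$c_{g_{k-i}^\pm}+\sum_{j=i}^{k-1}K^{i-j}z_j+K^{i-k+1}(y-\gamma)+E_i.\tag{7}$$
Here the accumulated disturbance satisfies $|E_i|\le2K^{i-1}\delta=K^{i-k-1}/2$. The finish input then gives $K^2(y-\gamma)+E_{k+1}$, with $|E_{k+1}|\le1/2$.

**Step 3: a winning controller wins robustly.** Every state of $X_0$ encodes the initial configuration. While $|y|\le7/K$, the controller uses the move prescribed by its winning strategy for $P'$, treating the bit carried by $z_0$ as the opponent's bit. Since $|Ky+d/\sigma|<8$, we can write $Ky+d/\sigma=a'+y'$ with $a'\in\{-8,\dots,8\}^n$ and $|y'|\le1/2$. By (6), the successor encodes the next configuration, which is not forbidden. If this continues forever, the specification holds.

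If at some time $|y|>7/K$, the controller reports a nearest point $\gamma$ to $y$ in $K^{-2}\mathbb Z^n$. This report is available, and $|y-\gamma|\le K^{-2}/2$. The states (7) are at distance less than $M/2$ from their audit codes, so they lie in $\mathcal X$. After the finish input, $|x|\le1$. From then on, a hold input can always make $|Kx+u|\le1/2$, which keeps the state in $\mathcal B_1\subseteq\Omega$. Thus $X_0\subseteq\mathrm{Win}^\delta$.

**Step 4: a losing controller loses nominally.** Take $(\xi_i)$ from Lemma 2. Put $\chi_t=0$ for $t<k$ and $\chi_t=\xi_{\lfloor t/k\rfloor}$ for $t\ge k$. Define
$$\tau_t=\sum_{i\ge0}\chi_{t+k+i}K^{-i-1}\in[0,2/K],\qquad x^*=c_{p_0}+\sigma\tau_0\mathbf e .$$
Consider a nominal solution from $x^*$ for as long as it stays in $\mathcal X$.

By (3) and (5), the only usable inputs at a state (4) are moves and reports with key $c_p+z_0$. Also, $K\tau_t=\chi_{t+k}+\tau_{t+1}$. Hence, until the first report, (6) shows that the state at time $t$ has the form (4) with $a_j=\chi_{t+j}\mathbf e$ and $y=\tau_t\mathbf e$. If there is no report, the solution follows a play of $P'$ against $(\xi_i)$, which the controller loses. So the solution runs out of moves, enters an obstacle, or is outside $\Omega$ infinitely often.

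Suppose that $\gamma$ is reported at time $t$, and put $\Delta=\tau_t\mathbf e-\gamma$. Then
$$4/K\le|\Delta|\le1/2+2/K<9/16 .$$
For $i\le k-1$, the state (7), with $E_i=0$, is at distance less than $5/8$ from $c_{g_{k-i}^\pm}+z_i$. It is therefore more than $3/8$ from every other key. By (5), the erase inputs are forced, and the solution reaches $x=c_{g_0^\pm}+K\Delta$.

This state is at distance at least $4$ from the key $c_{g_0^\pm}$. If the sign is $+$, then $\Delta_1\ge0$ and $x_1\ge(m'+2)M$, whereas all other keys have first coordinate below $(m'+\frac12)M$. If the sign is $-$, then $x_1\le2-M$, whereas all other keys have positive first coordinate. In both cases (5) excludes every input. Thus $x^*\notin\mathrm{Win}$, which completes (ii).

For (iv), take $J=c_{p_0}+\sigma[0,\frac14]\mathbf e$. From time $k$ on, $(\chi_t)$ has period $\Pi=2k\ell2^s$. Suppose that a solution from $x^*$ made $k+mB^{nk}\Pi$ moves inside $\mathcal X$. Then a configuration would occur at two times, both at least $k$, that are congruent modulo $\Pi$. Repeating this cycle would give an infinite play against $(\xi_i)$, which the controller would win because there are no bad lines. Since a report leads out of $\mathcal X$ within $k+1$ steps, we may take $H=mB^{nk}\Pi+2k$.

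**Step 5: sizes.** All faces of $\mathcal X$, $\Omega$ and $X_0$ lie at multiples of $\sigma/4=K\delta$, and these sets are unions of grid cells. Scaling by $4/K$ preserves the form (2), maps the cube to $[-1,1]^n$ and changes $\delta$ to $K^{-k-1}$. Since $m'+3\le5\ell'^2$, we have $K\le3000\ell'^2B\le B^{1+\eta}$. Therefore
$$N=K^{n(k+1)}\le2^{(1+\eta)s}B^{3n(1+\eta)},\qquad B=\ell^{O(1)}.$$
There are $K^{O(1)}$ inputs, each with $O(k\log K)$ bits. This proves (i). An obstacle is recognized by decoding (4) and consulting $D$ once, which proves (iii). ∎

## IV. Bounds on Time Complexity

### A. Graphs and computations as programs

To preserve exponents, we must represent an object of size $T$ with $(1+o(1))\log T$ variables. In particular, a program cannot store two vertex names, or both a time and a memory address. The next two lemmas overwrite one such name by another, one bit at a time.

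**Lemma 3.** For each $r\ge2$ one can compute, in time $r^{O(1)}$, the lines of a program with $r+O(\log r)$ variables and the following property. From any game $G$ with $|G|\le2^r$, one can compute in time $2^rr^{O(1)}$ a table with which the program has the same winner as $G$.

*Proof.* Replace the incoming and the outgoing edges of each vertex by binary trees of new good vertices with the same owner. All in-degrees and out-degrees are now at most two. Name the vertices by $r'=r+O(1)$ bits, the initial vertex being $0$. The bipartite graph of tails and heads has maximum degree two, so the edges split into two partial injections. Extend these to permutations of $\{0,1\}^{r'}$.

By the Beneš–Waksman construction [14], every such permutation is a composition of $2r'-1$ permutations, the $j$th of which changes at most bit number $\min(j,2r'-j)$. The factors are computable in time $2^{r'}r'^{O(1)}$.

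The game is thus described by $O(r)$ Boolean functions of a name. They give the owner, the mark, the existence of each of the two edges, and the new bit in each factor. Let $D$ consist of the correct triples (name, function index, value). The program evaluates a function by writing its index, letting the controller choose the value, and requiring membership in $D$. To simulate a step, it passes through a bad line if the vertex is bad, and stops if there is no edge. Otherwise it lets the owner select an existing edge and applies the corresponding factors to the name. ∎

The next lemma removes a table that can be computed. Its first two steps follow the use of single-access memory and self-routing networks in [15], [16]. We give a full proof because we also need the wiring to be traversable in place.

**Lemma 4.** Let $P$ have size $\ell$ and $s$ variables. Suppose that a RAM $R$ with word length $W$, on input $I$, writes the table of $P$ in its first $2^s$ cells within $T\ge2^s$ steps. Put $\lambda=\ell+|R|+|I|+W+\log T$. In time $\lambda^{O(1)}$ one can compute a program with the same winner, no require lines, and $\log T+O(\log\lambda)$ variables. It has bad lines only if $P$ does.

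*Proof.* **Step 1: reading each stored item once.** We express the computation as a sequence of strings $S_0,\dots,S_{2^{r-1}}$ of length $\lambda^{O(1)}$, where $r=\log T+O(\log\lambda)$. For $t<2^{r-1}$, the string $S_t$ contains an $r$-bit address $a(t)$. Either $a(t)\le t$, and the *answer* is $S_{a(t)}$, or $a(t)=2^{r-1}+t$ is a dummy address, and the answer is zero. A circuit of size $\lambda^{O(1)}$ computes $S_{t+1}$ from $S_t$ and the answer. All addresses will be distinct.

To achieve this, represent the memory of $R$ by a binary tree of depth $W$, with null pointers for untouched subtrees. Each string holds the time, the input, the registers, the root pointer, working space and at most one stored node. A pointer to a node is the time at which it was stored. A memory access reads one path from the root into the working space and then stores updated copies from the leaf upward. The old copies become unreachable, so no address is requested twice.

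Pad each access to $2^\mu=O(W)$ steps. Load $I$, run $R$, idle, and then read the table entries in order. With $r\ge\mu+s+2$, the idling can be chosen so that the first bit of $S_{t(v)}$ indicates whether $v\in D$, where $t(v)=2^{r-2}+2^\mu v$.

**Step 2: routing the requests.** Let $\pi_j(t)$ be the first $j$ bits of $a(t)$. Let $i_j(t)$ be the number of $t'<t$ with $\pi_j(t')=\pi_j(t)$. Distinctness gives $i_j(t)<2^{r-j}$. Thus $p_j(t)=(\pi_j(t),i_j(t))$ is an $r$-bit string that determines $t$, with $p_0(t)=t$ and $p_r(t)=a(t)$.

Add one spare bit, initially zero. Pass from $p_j(t)$ to $p_{j+1}(t)$ as follows:

1. Write bit $j+1$ of $a(t)$ in the spare bit.
2. Overwrite the $r-j$ bits of $i_j(t)$ by those of $i_{j+1}(t)$, least significant first.
3. Copy the spare bit to position $j+1$, and then clear the spare bit.

Altogether there are $h^*=O(r^2)$ stages. Each writes one bit whose location depends only on the stage. Let $h_j$ be the stage at which $p_j$ is reached.

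Distinct requests have distinct positions at every stage. This needs proof only during the overwriting. Suppose that $t'<t$ have the same position after $e$ bits have been overwritten. Then $\pi_{j+1}(t')=\pi_{j+1}(t)$, and the remaining high bits of $i_j$ agree, so
$$0<i_{j+1}(t)-i_{j+1}(t')\le i_j(t)-i_j(t')<2^e .$$
This contradicts the agreement of the low $e$ bits of $i_{j+1}$.

**Step 3: local rules.** Define partial arrays, indexed by $(r+1)$-bit positions.

- $S[t]=S_t$.
- $\mathit{Cnt}_j[p_j(t)]$ gives, for both bits $b$, the number of $t'\le t$ with $\pi_{j+1}(t')=\pi_j(t)b$. Here $0\le j<r$.
- At the position of request $t$ after stage $h$, $\mathit{Req}_h$ holds $a(t)$, and also $i_{j+1}(t)$ if $h_j<h\le h_{j+1}$. This entry and its index determine the next position.
- At the same position, $\mathit{Ans}_h$ holds the answer to request $t$.

All other entries are undefined. Below, $p'$ is $p$ with the bit of stage $h+1$ set to a constant, and there is one rule for each constant.

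| Conclusion | Premises | Guard |
|---|---|---|
| $S[p]$ | none | $p=0$ |
| $S[p]$ | $S[p-1]$, $\mathit{Ans}_0[p-1]$ | $p>0$ |
| $\mathit{Req}_0[p]$ | $S[p]$ | $p<2^{r-1}$ |
| $\mathit{Cnt}_j[p]$ | $\mathit{Req}_{h_j}[p]$ | $2^{r-j}$ divides $p$ |
| $\mathit{Cnt}_j[p]$ | $\mathit{Req}_{h_j}[p]$, $\mathit{Cnt}_j[p-1]$ | $2^{r-j}$ does not divide $p$ |
| $\mathit{Req}_{h+1}[p]$ | $\mathit{Req}_h[p']$, and $\mathit{Cnt}_j[p']$ if $h=h_j$ | the request at $p'$ moves to $p$ |
| $\mathit{Ans}_{h^*}[p]$ | $\mathit{Req}_{h^*}[p]$ | $p\ge2^{r-1}$ |
| $\mathit{Ans}_{h^*}[p]$ | $\mathit{Req}_{h^*}[p]$, $S[p]$ | $p<2^{r-1}$ |
| $\mathit{Ans}_h[p]$ | $\mathit{Req}_h[p]$, $\mathit{Ans}_{h+1}[p']$ | the request at $p$ moves to $p'$ |

In this table, positions are read as integers with the spare bit most significant. For each rule, a circuit of size $\lambda^{O(1)}$ computes the guard and the conclusion from $p$ and the premises.

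By Step 2, the rules are sound: if the premises are defined and the guard holds, the conclusion is defined and has the computed value. Every defined entry also has a finite derivation, by induction on $t$. Indeed, one derives the request and counter entries of $t$ in stage order, then its answer entries in reverse order, and then $S[t+1]$.

**Step 4: checking a claim by a game.** A *claim* asserts that an entry is defined and that a specified bit of it has a specified value. The index is held in the $r+1$ variables, and the rest of the claim is held in the line number.

The opponent defends a claim by selecting a rule. The controller may challenge a premise, in which case the opponent must claim a value for its first bit. Alternatively, the controller challenges the guard, with claimed value $1$, or the claimed output bit. At a gate, the opponent states input values consistent with the claimed output, and the controller challenges one of them.

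A claim about a constant or an index bit is tested directly. If it is true, the program stops. If it is false, or the opponent has no consistent statement, the program loops forever. A claim about a premise is handled by replacing the index with that of the premise. This sets one bit or subtracts one, which can be done in place with $O(r)$ lines. In total there are $\lambda^{O(1)}$ lines, all good.

The opponent can force a stop from a true claim by following a finite derivation. Conversely, if it can force a stop, it can do so in boundedly many steps, since the game is finite. By induction on that bound, all premises of the selected rule are defined, and all claims about them that its strategy must defend are true. Induction over the gates and soundness then show that the original claim is true.

Finally, replace each require line by an opponent choice between continuing and claiming that $S[t(v)]$ indicates $v\notin D$. Place the variables of $P$ at bits $\mu,\dots,\mu+s-1$, so that $t(v)$ is obtained by setting one further bit. The opponent wins this claim exactly when $v\notin D$, so the winner is unchanged. ∎

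### B. The optimal exponents

**Theorem 2.** Fix $n\ge1$, and consider Problem 1 for deterministic algorithms and the classes of Section II-B.

(i) On instances with $\Omega=\mathcal X$, each of the four classes has exponent exactly $1$. On $\mathsf{Lin}$ the promise problem is EXPTIME-complete. The lower bounds hold with $\Omega=\mathcal X=[-1,1]^n$.

(ii) For general targets,
$$1\le\alpha(\mathsf{Lin})=\alpha(\mathsf{Lip})\le\alpha(\mathsf{Lin}^+)=\alpha(\mathsf{Lip}^+)=\beta\le2,$$
and none of these exponents depends on $n$.

*Proof.* Lemma 1 bounds all four exponents by $\beta$, and by $1$ when $\Omega=\mathcal X$. It also solves $\mathsf{Lin}$ in exponential time. The grid data of a linear instance can be described by circuits or supplied on demand. Hence $\alpha(\mathsf{Lin})$ is the smallest of the four exponents, and $\alpha(\mathsf{Lin}^+)\le\alpha(\mathsf{Lip}^+)$.

(i) Consider a RAM computation with time bound $T$. Take the program with one variable and one good require line that loops to itself. Let $D=\{0,1\}$ if the computation accepts within $T$ steps, and $D=\emptyset$ otherwise. A clocked copy of the machine writes $D$ in $O(T)$ steps. Lemma 4 and Theorem 1 then produce, in time $\lambda^{O(1)}$, an instance of $\mathsf{Lin}$ with
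$$\Omega=\mathcal X=[-1,1]^n,\qquad\Lambda\le\lambda^{O(1)},\qquad N\le\lambda^{O(1)}T^{1+\eta}.\tag{8}$$
Its required answer is yes if the computation accepts, and no otherwise. Taking $T$ exponential in a polynomial of the input length proves EXPTIME-hardness.

Suppose that an algorithm solves these instances in time $\Lambda^{O(1)}N^\alpha$ with $\alpha<1$. Choose $\eta$ with $(1+\eta)\alpha<1$, and define a machine $R^*$ as follows. Its input is a string $I$ of length $L$, consisting of the code of a machine $R$ and padding. It constructs (8) for the computation of $R$ on $I$ with $W=L^2$ and $T=2^L$. It then runs the algorithm and returns the opposite answer.

The machine $R^*$ needs words of only $O(L)$ bits and takes $L^{O(1)}2^{(1+\eta)\alpha L}=o(2^L)$ steps. On its own code with enough padding, it therefore accepts if and only if it does not accept. This contradiction proves (i).

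(ii) Given an instance of $\mathsf{Lip}$, Lemmas 1 and 3 yield a program whose winner answers it. A fixed RAM writes the table of this program from the instance in time $T=\Lambda^{O(1)}N$. We do not run that machine, but apply Lemma 4 and then Theorem 1 in any fixed dimension $n'$. In time $\Lambda^{O(1)}$, this gives an instance of $\mathsf{Lin}$ with
$$\Lambda'\le\Lambda^{O(1)},\qquad N'\le\Lambda^{O(1)}N^{1+\eta}.$$
Letting $\eta\to0$ shows that $\alpha(\mathsf{Lip})$ in dimension $n$ is at most $\alpha(\mathsf{Lin})$ in dimension $n'$. This proves their equality and their independence of the dimension.

Given a game $G$, Lemma 3 and Theorem 1 yield an instance of $\mathsf{Lin}^+$ whose required answer identifies the winner. It has $\Lambda\le(\log|G|)^{O(1)}$, and both $N$ and the time to write its table are at most $|G|^{1+\eta+o(1)}$. Since $\alpha(\mathsf{Lin}^+)\ge1$, we obtain $\beta\le(1+\eta)\alpha(\mathsf{Lin}^+)$ for every $\eta>0$. ∎

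**Remark 1.** In the instances used for diagonalization, $K$, $|\mathcal U|$ and the whole description length are polylogarithmic in $1/\delta$, and the output is one bit. The bound is therefore caused neither by learning the dynamics nor by writing down a controller. It applies to adaptive partitions, decision diagrams and certificate searches alike, provided they are deterministic, sound and robustly complete.

**Remark 2.** The nominal winning set needs no nested fixed point. Nevertheless, an almost linear-time solution of Problem 1 on $\mathsf{Lin}^+$ would solve all Büchi games in almost linear time. In this sense, requiring only nominal soundness does not remove the game that underlies the algorithm of [1].

### C. Realizability without prescribed initial states

Corollary 1 of [1] also distinguishes $\mathrm{Win}^\delta\ne\emptyset$ from $\mathrm{Win}=\emptyset$. For this question, every nominal initial state of a negative instance must lose. Two additional coordinates achieve this by repeatedly restarting the system along a dense subset of $J$.

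**Theorem 3.** Fix $n\ge3$. Consider systems with finitely many inputs and a box $\Omega=\mathcal X$, whose dynamics are continuous, piecewise affine and given explicitly with rational coefficients. Distinguishing $\mathrm{Win}^\delta\neq\emptyset$ from $\mathrm{Win}=\emptyset$ is EXPTIME-complete. No deterministic algorithm does so in time $\Lambda^{O(1)}\delta^{-c}$ with $c<n-2$.

*Proof.* A nonempty $\mathrm{Win}^\delta$ contains a translate of $\mathcal B_\delta$, and hence a cell center. The game of Lemma 1, with the initial cell chosen by the controller from all of $\mathcal X$, therefore gives an exponential-time algorithm.

For the lower bounds, take an instance (8) in dimension $n-2$, with $H$ and $J$ from Theorem 1(iv). Add coordinates $\zeta\in[-1,3]$ and $\theta\in[1,8]$. Let $\Gamma:[1,8]\to J$ be continuous and piecewise affine, traverse $J$ once back and forth on $[1,2]$, and satisfy $\Gamma(2\theta)=\Gamma(\theta)$. For $u\in\mathcal U$ and $\nu\in\{\frac12,1,2\}$, allow the maps
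$$\begin{aligned}
\text{run:}&\quad(x,\zeta,\theta)\mapsto\big(Kx+u,\ \max(\zeta,0)+1/H,\ \nu\theta\big),\\
\text{restart:}&\quad(x,\zeta,\theta)\mapsto\big(\Gamma(\theta),\ \zeta-3,\ \tfrac32\nu\theta\big).
\end{aligned}$$
Disturbances of size $\delta\le1/4$ act on all coordinates.

Suppose that the linear instance is positive. The controller always chooses $\nu$ with $\nu\theta\in[2,4]$. It restarts when $\zeta\ge5/2$, and otherwise runs the robust strategy of the linear system. Both new coordinates stay in their ranges, and each restart puts $x$ in $J+\mathcal B_\delta\subseteq X_0$. Hence the new disturbed winning set is nonempty.

Suppose that the linear instance is negative and that some nominal solution stays in the box forever. Each run step increases $\zeta$ by at least $1/H$, so there are infinitely many restarts. A restart needs $\zeta\ge2$ and leaves $\zeta\le0$. Consecutive restarts are thus separated by at least $2H$ run steps.

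The value $\log\theta$ modulo $1$ is unchanged by run steps and advances by the irrational number $\log(3/2)$ at each restart. The restart points are therefore dense in $J$. The set of $x$ from which all input sequences leave the closed cube within $H$ steps is open, because $\mathcal U$ is finite, and it contains $x^*\in J$. Some restart lands in this set, which is a contradiction.

Scaling by $1/8$ places the box in $[-1,1]^n$. The description length remains polynomial, since $H$ is written in binary. Both lower bounds now follow from the proof of Theorem 2(i) in dimension $n-2$. ∎

## V. Conclusions

For finite input sets and prescribed initial states, no deterministic, sound and robustly complete method saves a power of the grid size $\delta^{-n}$ in the worst case, even on linear systems over a cube. Grid methods thus have the optimal exponent for invariance. For reach-and-stay with tabulated obstacles, the remaining gap between exponents one and two is exactly the corresponding gap for Büchi games. The hard systems vary with the instance, so these bounds are compatible with the practical gains from adaptive partitioning reported in [1]. We have not determined $\beta$, treated randomized algorithms, or closed the gap between $n-2$ and $n$ for realizability alone.

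## References

[1] Y. Li and J. Liu, "Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications," arXiv:1802.09082.

[2] F. Blanchini, "Minimum-time control for uncertain discrete-time linear systems," *Proc. IEEE CDC*, 1992.

[3] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

[4] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606.

[5] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," *Proc. LICS*, 2001.

[6] M. Blanc and O. Bournez, "Quantifying the robustness of dynamical systems. Relating time and space to length and precision," *Proc. CSL*, 2024.

[7] M. Blanc, "PSPACE-completeness of the reachability relation of robust dynamical systems," arXiv:2610.26206.

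[8] M. Jurdziński, F. Laroussinie, and J. Sproston, "Model checking probabilistic timed automata with one or two clocks," *Log. Methods Comput. Sci.*, vol. 4, 2008.

[9] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *J. ACM*, vol. 31, 1984.

[10] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[11] Z. Sawa, "Equivalence checking of non-flat systems is EXPTIME-hard," *Proc. CONCUR*, 2003.

[12] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[13] S. A. Cook and R. A. Reckhow, "Time bounded random access machines," *J. Comput. Syst. Sci.*, vol. 7, 1973.

[14] A. Waksman, "A permutation network," *J. ACM*, vol. 15, 1968.

[15] D. Heath, V. Kolesnikov, and R. Ostrovsky, "Tri-state circuits: A circuit model that captures RAM," *Proc. CRYPTO*, 2023.

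[16] D. Heath, "Parallel RAM from cyclic circuits," arXiv:2309.05133.

[17] W. Zielonka, "Infinite games on finitely coloured graphs with applications to automata on infinite trees," *Theoret. Comput. Sci.*, vol. 200, 1998.

[18] K. Chatterjee and M. Henzinger, "Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition," *J. ACM*, vol. 61, 2014.
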